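# Unequal Collisions: Tight Bounds for Dynamic Contention Resolution with Size-Dependent Collision Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contention resolution, packets compete for a slotted channel, and a packet succeeds when it is the only one sent in a slot. Biswas, Chakraborty, and Young charge $\mathcal C$ for every collision. For $\mathcal C$ polynomial in $n$, they deliver a batch of $n$ packets with makespan and expected collision cost $\tilde O(n\sqrt{\mathcal C})$. In WiFi, however, a collision lasts only as long as its largest packet. We ask whether a packet of size $s\in[1,\mathcal C]$ can then pay $\sqrt s$ instead of $\sqrt{\mathcal C}$.

Our packets are anonymous, receive ternary feedback, know $\mathcal C$ and their own size, can send nothing but themselves, and leave upon success. The cost is the number of slots in which some packet is present, plus the size of the largest packet in each collision. Let $\Phi$ be the sum of the square roots of the sizes. A batch can be delivered at expected cost $O(\Phi)$. When packets arrive over time, the best factor $\rho$ for which expected cost $\rho\Phi$ can be guaranteed is $\Theta(\mathcal C^{1/8})$ without a global clock, and $\Theta(\sqrt{\log\mathcal C/\log\log\mathcal C})$ with one. Both lower bounds hold for all randomized algorithms, fair or not, on inputs fixed in advance.

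**Keywords:** Distributed computing, contention resolution, collision cost, lower bounds.

## 1 Introduction

Devices that share a channel must agree on who sends when, and the channel is their only means of reaching that agreement. This is the problem of contention resolution. Its classical analysis counts slots, so a collision is no worse than a moment of silence. On real networks, a collision can be far more expensive [1].

Biswas, Chakraborty, and Young [7] model this with a cost $\mathcal C$ per collision. Their algorithm, Collision-Aversion Backoff (CAB), handles a batch of packets at a cost of roughly $\sqrt{\mathcal C}$ per packet. They note that the cost of a WiFi collision scales with packet size, and suggest treating $\mathcal C$ as an upper bound when costs vary. They leave open the case where packets arrive over time.

An upper bound can be very wasteful, because it makes every short packet as cautious as the longest one. The natural improvement is for a packet of size $s$ to pay $O(\sqrt s)$, whatever other sizes are present. This is possible for a batch. It is also possible under dynamic arrivals when all sizes are equal. We show that it is impossible once sizes and arrival times both vary, and we determine the necessary loss up to constant factors.

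### 1.1 Model and Notation

An ***input*** is a finite set of $n$ packets. Each packet $u$ has an arrival slot and a ***size*** $s_u\in[1,\mathcal C]$, where $\mathcal C\ge16$. A packet knows $\mathcal C$ and its own size, and has private random bits. It has no identifier and knows nothing else about the input. It is ***active*** from its arrival slot through the slot in which it succeeds.

**Multiple Access Channel.** As in [7], each active packet either sends itself or listens in each slot. There are no separate control signals. A slot is ***empty***, a ***success***, or a ***collision*** when it has zero, one, or several senders, respectively. All active packets learn which case occurred. A slot that is not empty is ***busy***.

**Timing.** In the ***static*** setting, all packets arrive in slot 1. There are two dynamic settings, in which arrival slots are arbitrary. In the ***clocked*** setting, packets know the index of the current slot. In the ***clockless*** setting, a packet can only count the slots since its own arrival.

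**Metrics.** A slot is ***active*** if some packet is active in it. In the static setting, the number of active slots is the makespan. A collision costs the largest size among its senders. As in [7], this charge is added to the total and does not insert slots. The ***cost*** of an execution is the number of active slots plus the cost of all collisions.

An algorithm ***pays*** $f$ if, on every input,
$$E[\text{cost}]\le\sum_u f(s_u).$$
It has ***ratio*** $\rho$ if it pays $\rho\sqrt s$. Equivalently, $E[\text{cost}]\le\rho\Phi$ on every input, where $\Phi=\sum_u\sqrt{s_u}$.

**Notation.** We write $\lg$ for $\log_2$. All hidden constants are absolute unless stated otherwise.

### 1.2 Our Results

We begin with a baseline that explains the choice of $\Phi$.

**Proposition 1.** *(a) In each of the three settings, an algorithm that pays $f$ has $f(s)\ge\sqrt s/12$ for all $s$. (b) In the static setting, there is an algorithm with ratio $O(1)$.*

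Our main results settle the two dynamic settings.

**Theorem 1.** *In the clockless setting, the best possible ratio is $\Theta(\mathcal C^{1/8})$. More precisely:*

*(a) Every algorithm that pays $f$ satisfies $f(1)\,f(\mathcal C)^3=\Omega(\mathcal C^2)$, even if the only sizes are $1$ and $\mathcal C$.*

*(b) For every parameter $1\le R\le\sqrt{\mathcal C}$, the algorithm Frame-Backoff pays*
$$O\!\left(\log\mathcal C+\sqrt{\mathcal C}/R^3+\min\{s,R\sqrt s\}\right).$$

**Theorem 2.** *In the clocked setting, the best possible ratio is $\Theta\big(\sqrt{\log\mathcal C/\log\log\mathcal C}\big)$. It is attained by the algorithm Rank-Backoff.*

To obtain the ratio in Theorem 1, put $f(s)=\rho\sqrt s$ in (a) and $R=\mathcal C^{1/8}$ in (b).

The trade-off in (a) is also tight over a wide range. For any $\lg\mathcal C\le a\le\sqrt{\mathcal C}$, choosing $R=(\sqrt{\mathcal C}/a)^{1/3}$ gives $f(1)=O(a)$ and $f(\mathcal C)=O((\mathcal C^2/a)^{1/3})$. The endpoint $R=1$ gives expected cost $O(n\sqrt{\mathcal C})$ for the dynamic version of the problem in [7]. All of our guarantees are in expectation, whereas the makespan bound for CAB holds with high probability.

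The lower bounds do not depend on small inputs. They remain true if the guarantee is required only when $n$ is large in terms of $\mathcal C$, as is assumed in [7]. They also remain true if busy slots reveal the sizes and internal states of their senders (Appendix B.4). Our algorithms, by contrast, only need listeners to distinguish empty from busy.

### 1.3 Why Care About Unequal Collisions?

**Mixed Traffic.** In the standard analysis of WiFi without reservation frames, a collision lasts as long as the longest packet involved [6]. If delivering a packet also takes time equal to its size, then $\sum_u s_u$ is unavoidable, and our cost measures the overhead. An overhead of $\sqrt{\mathcal C}$ is negligible for a packet of size $\mathcal C$, but it dwarfs a packet of size 1.

**What Small Packets Owe to Large Ones.** Theorem 1 says that serving small packets quickly makes large packets expensive. Without a clock, if unit packets pay $O(1)$, then packets of size $\mathcal C$ pay $\Omega(\mathcal C^{2/3})$. Hence no single clockless algorithm can pay $o(s^{2/3})$ as $s\to\infty$.

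## 2 Related Work

The closest work is [7], which was motivated by the experiments of Anderton, Chakraborty, and Young [1]. Besides CAB, it proves a nearly matching lower bound for $\mathcal C=\Omega(n^2)$. That bound applies to *fair* algorithms, in which all packets use the same sending probability in each slot, and to nearly fair ones.

Biswas and Young study costly collisions in the wakeup problem, where only one success is needed, for static [8] and dynamic [9] arrivals. Their lower bounds, of order $\sqrt{\mathcal C}$, concern fair and batch-fair algorithms. In [7–9], all collisions have the same cost. The square-root balance between idle slots and collisions also appears in the classical analysis of carrier sensing [5].

Bender, Fineman, and Gilbert [3] consider a batch of jobs of different sizes and compare the makespan with the total size. Our benchmark is the much smaller sum of square roots. Cai et al. [10] separate global from local clocks, by a roughly logarithmic factor in latency, for protocols that never listen. Our separation is polynomial in $\mathcal C$ and holds for protocols that always listen. We know of no earlier bounds for size-dependent collision costs under adversarial arrivals.

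We borrow several ideas. Our counter is a multiplicative-update rule in the style of Awerbuch, Richa, and Scheideler [2] and Chang, Jin, and Pettie [11]. Giving meaning to the slots that follow a transmission is the idea behind the inter-frame spaces of IEEE 802.11. Bender et al. [4] likewise use successes to synchronize packets that have no clock. Revealing information so that the remaining packets keep a simple distribution is in the spirit of Molle's genie argument [12]. Finally, our clocked lower bound ends with a weighted form of the convexity argument in [7].

## 3 Technical Overview for Upper Bounds

This section motivates and specifies the algorithms. The proofs are in Appendix A. We first look informally at two approaches that fall short.

**Straw Man 1.** Let every packet behave as though its size were $\mathcal C$. Collisions are then under control, but a lone unit packet waits about $\sqrt{\mathcal C}$ slots. The ratio is about $\sqrt{\mathcal C}$. ∎

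**Straw Man 2.** Let small packets proceed at full speed, and let large packets treat them as noise. Suppose that unit packets arrive randomly at rate $\mathcal C^{-1/4}$ for $\mathcal C^{3/4}$ slots, while one packet of size $\mathcal C$ is present. Then $\Phi\approx\sqrt{\mathcal C}$. Waiting for the noise to end costs $\mathcal C^{3/4}$. Sending into it costs $\mathcal C\cdot\mathcal C^{-1/4}$ in expectation, which is the same. The ratio is about $\mathcal C^{1/4}$. ∎

The second straw man overlooks that small packets, unlike noise, follow the protocol.

### 3.1 Our Approach

**Turning Interference into a Clock.** If the target ratio is $R$, every packet can afford to listen for about $R$ slots before it first sends. Then any packet that might send shortly after a busy slot has heard that slot. So the next $R$ or so slots can be reserved for particular sizes. Light interference is tolerable, while heavy interference creates many reserved slots. Balancing these two cases gives $R=\mathcal C^{1/8}$.

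**Sharing a Clock Economically.** With a clock, each of the $\Theta(\log\mathcal C)$ size classes could own a residue class of slots. This loses a factor of $\sqrt{\log\mathcal C}$. To do better, we let $\lg R$ neighboring classes share a residue class, and lend spare slots to classes that have recently been disturbed. The spare slots run out only when so many classes are disturbed that the traffic pays for the delay.

**The Counter.** Both algorithms use the following primitive, where $L\ge1$ is an integer.

```
Counter(L)
  Initially d ← 0.
  In each slot in which the counter is used:
      send with probability 2^(−d/L) / L
      if the slot is empty then d ← max(d − 1, 0)
      else d ← d + L
```

In our algorithms, the past determines which counter, if any, a packet uses in a slot. Every sending decision uses a fresh coin.

**Lemma 1.** *Fix one copy of Counter($L$) held by a packet $u$. Let $U$ be the number of slots in which it is used. Among these, let $N$ be the number of busy slots, $Z$ the number of empty slots that begin with $d=0$, and $K$ the number in which $u$ sends and collides. Then:*

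*(a) $U\le2LN+Z$;*

*(b) $E[Z]\le L$;*

*(c) $E[K]\le4/L$.*

Part (c) holds however much other traffic there is. Thus collisions are always under control, and the remaining task is to bound time.

### 3.2 Our Algorithms and Overview of Analysis

**Defining Levels.** Fix $R\ge1$. The ***level*** $j(u)$ of a packet $u$ is the least integer $j\ge0$ with $\sqrt{s_u}\le2^jR$. Put $L_u=2^{j(u)}$ and $g(s)=\min\{s,R\sqrt s\}$. These definitions give
$$s_u/L_u\le g(s_u),\qquad\text{and}\qquad R^2L_u\le2g(s_u)\ \text{ if } j(u)\ge1. \tag{1}$$

Each packet holds two copies of Counter($L_u$). It uses its ***private counter*** only in slots where no other level may send. It uses its ***shared counter*** in slots that are open to other levels too.

**Without a Clock.** Let $1\le R\le\sqrt{\mathcal C}$, and let $m$ be the level of size $\mathcal C$. Put $\beta_j=\lceil2^j/R^2\rceil$ and $F=\sum_{j=0}^m\beta_j$. Partition $\{1,\dots,F\}$ into sets $B_0,\dots,B_m$ with $|B_j|=\beta_j$. The ***offset*** of slot $t$ is $t-t'$, where $t'$ is the last busy slot before $t$. If there is no such slot, the offset is $\infty$.

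```
Frame-Backoff, for a packet of level j
  Listen for F slots.
  In every later slot, until success:
      if the offset is in B_j, use the private counter
      else if the offset exceeds F, use the shared counter
      else listen
```

These tests depend only on the preceding $F$ slots, so the packet can perform them.

**With a Clock.** Let $R\ge2$ be the least power of two with $R^2\lg R\ge\lg\mathcal C$. Then $R=O(\sqrt{\log\mathcal C/\log\log\mathcal C})$. Split the levels $1,\dots,R^2\lg R$ into $R^2$ ***bands*** of $\lg R$ consecutive levels. These include every positive level that occurs.

Divide time into ***rounds*** of $2(R^2+R)\le3R^2$ slots. The odd slots belong to level 0. The even slots of a round consist of one ***band slot*** for each band and $R$ ***spare slots***.

A level $j\ge1$ is ***hot*** in a round if its band slot was busy in at least one of the preceding $2^j$ rounds. Its ***rank*** is then the number of hot levels among $1,\dots,j$.

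```
Rank-Backoff, for a packet of level j
  If j = 0, use the private counter in every odd slot, until success.
  Otherwise, listen until 2^j complete rounds have been observed.
  In every later round, until success:
      if level j is not hot, use the shared counter in its band slot
      else if its rank is i ≤ R, use the private counter in spare slot i
      else miss the round
      (listen in all other slots)
```

The preceding $2^j$ rounds determine which of the levels $1,\dots,j$ are hot, so the packet can compute its rank. Distinct hot levels have distinct ranks, so only one level uses each spare slot.

**The Common Argument.** By Lemma 1(a), a packet spends long on its shared counter only if that counter sees many busy slots. In both algorithms, consecutive busy slots of this kind are separated by private slots or by missed rounds. Time in private slots is charged to packets of the same level. Missed rounds are charged to the packets that made levels hot.

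## 4 Technical Overview for Lower Bounds

Here we state the key lemmas and derive the lower bounds from them. The lemmas are proved in Appendix B.

An arbitrary algorithm may use its collisions to build a schedule. We avoid reasoning about such schedules by examining only *first* transmissions, on a random input.

A ***group*** consists of one or two packets with a common size and arrival slot, together with their random strings. Its *type* specifies the size and the number of packets. In a ***Poisson input***, the number of type-$j$ groups arriving in each of the slots $1,\dots,T$ is an independent Poisson variable with mean $\lambda_j$. The groups then form a Poisson process $\Pi$, with finite intensity measure $\nu$, on the space of possible groups. By averaging, an algorithm that pays $f$ has expected cost at most $E[\sum_uf(s_u)]$ on this input.

A group ***surfaces*** in the first slot in which one of its members sends. Let $\mathcal H_t$ record the groups that surfaced in each slot before $t$, including their random strings. No other group has affected the channel, so $\mathcal H_t$ determines all feedback before slot $t$. Let $S_t$ be the set of possible groups that, given this feedback, would surface in slot $t$.

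**Lemma 6.** *Given $\mathcal H_t$, the groups that surface in slot $t$ form a Poisson process whose intensity is $\nu$ restricted to $S_t$.*

### When There Is No Clock

Let a clockless algorithm pay $f$, and put $a=\lceil f(1)\rceil$ and $b=\lceil f(\mathcal C)\rceil$. Since $f\ge1$, it suffices to prove $ab^3\ge\mathcal C^2/10^6$. If $a>b$, this follows from Proposition 1(a). So assume $a\le b$.

The ***background*** is the Poisson input of single unit packets with
$$T=8b\qquad\text{and}\qquad\lambda=\frac1{8\sqrt{ab}}.$$
It contains $\sqrt{b/a}$ packets in expectation. Run the algorithm on the background alone. Call a slot $t\le T$ ***exposed*** if $t\ge2a$ and the preceding $2a-1$ slots are empty. Call the other slots $t\le T$ ***sheltered***. Which case holds is determined by $\mathcal H_t$.

Exposed slots are risky, and sheltered slots are scarce.

**Lemma 7.** *Given any $\mathcal H_t$ for which $t$ is exposed, slot $t$ is busy with probability at least $\lambda/4$.*

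**Lemma 8.** *The expected number of sheltered slots is at most $5\sqrt{ab}$.*

*Proof of Theorem 1(a).* Add to the background two packets of size $\mathcal C$ that arrive in slot 1. The expected cost is now at most $2b+a\sqrt{b/a}\le3b$.

Let $\sigma_1$ and $\sigma_2$ be the slots in which these two packets would first send if given the feedback of the background execution. Put $\sigma=\min\{\sigma_1,\sigma_2\}$. The executions with and without the large packets have the same feedback before slot $\sigma$, and the unit packets act identically in slot $\sigma$.

The cost is at least $\sigma$, so Markov's inequality gives $\Pr(\sigma\le T)\ge5/8$. Hence one of two cases holds.

*Case 1: $\sigma$ is exposed with probability at least $1/4$.* The event $\sigma=t$ is determined by $\mathcal H_t$ and by two random strings that are independent of $\Pi$. By Lemma 7, a large packet therefore collides with a unit packet with probability at least $\lambda/16=1/(128\sqrt{ab})$.

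*Case 2: $\sigma$ is sheltered with probability at least $1/4$.* By symmetry, $\sigma_1$ is sheltered with probability at least $1/8$. Given $\Pi$, the variables $\sigma_1$ and $\sigma_2$ are independent and identically distributed. Put $x_t=\Pr(\sigma_1=t\mid\Pi)$. By Cauchy–Schwarz and Lemma 8, the two large packets collide with probability at least
$$E\Big[\sum_{t\text{ sheltered}}x_t^2\Big]\ \ge\ \frac{\big(E\big[\sum_{t\text{ sheltered}}x_t\big]\big)^2}{5\sqrt{ab}}\ \ge\ \frac1{320\sqrt{ab}}.$$

In either case $3b\ge\mathcal C/(320\sqrt{ab})$, and so $ab^3\ge\mathcal C^2/960^2$. ∎

### When There Is a Clock

Let $k$ be the largest integer with $(2k)^{2k}\le\mathcal C$, so that $k=\Theta(\log\mathcal C/\log\log\mathcal C)$. We use $k$ streams of twins. Twins force each stream to spread over many slots, while the gaps between sizes force different streams to use different slots.

Let a clocked algorithm have ratio $\rho$. Since $\rho\ge1$, we may round it up to an integer. For $j=1,\dots,k$, put
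$$w_j=(2k)^j,\qquad\tau_j=16\rho w_j,\qquad\lambda_j=\frac1{4k\tau_j}.$$
A type-$j$ group is a pair of packets of size $w_j^2$. Take any $T\ge\tau_k$. The expected cost is at most $\rho T\sum_j2\lambda_jw_j=T/32$. We use only the weaker bound
$$E[\text{cost}]\le T/16. \tag{2}$$

A type-$j$ group is ***young*** during the $\tau_j$ slots that begin with its arrival slot, whether or not it is still active. Let $q_j(t)$ be the $\nu$-measure of the type-$j$ groups in $S_t$ that are young in slot $t$. Define the ***weighted contention***
$$W(t)=\sum_{j=1}^kw_jq_j(t).$$

**Lemma 9.** *If (2) holds, then $E\big[\sum_{t=1}^{2T}W(t)\big]\ge T/(128\rho)$.*

**Lemma 10.** *Given $\mathcal H_t$, the expected collision cost in slot $t$ is at least $\frac34k\,W(t)^2$.*

*Proof of the lower bound in Theorem 2.* By (2), Lemma 10, Jensen's inequality, and Lemma 9,
$$\frac T{16}\ \ge\ \frac{3k}4\,E\Big[\sum_{t=1}^{2T}W(t)^2\Big]\ \ge\ \frac{3k}4\cdot\frac1{2T}\Big(\frac T{128\rho}\Big)^2=\frac{3kT}{2^{17}\rho^2}.$$
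Thus $\rho\ge\sqrt k/64$. ∎

## 5 Conclusion and Future Work

Replacing $n\sqrt{\mathcal C}$ by $\sum_u\sqrt{s_u}$ costs a constant factor for a batch. Under dynamic arrivals, it costs a factor of $\Theta(\sqrt{\log\mathcal C/\log\log\mathcal C})$ with a global clock and $\Theta(\mathcal C^{1/8})$ without one.

Three questions remain. First, can a clockless algorithm that knows no bound on the sizes pay $O(s^{2/3})$? Frame-Backoff does not, because its frame contains a slot for every level.

Second, our metric is amortized over the whole execution. What latency can be promised to an individual large packet?

Third, our lower bounds assume that a large packet has no cheap way to announce itself. How many short reservation frames would be needed to restore a constant ratio?

# Appendix

## A Analysis for Our Upper Bounds

Section A.1 collects the tools common to both dynamic algorithms. Sections A.2 and A.3 bound their active slots, and Section A.4 treats the static setting.

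### A.1 Preliminaries

*Proof of Lemma 1.* (a) Each empty slot not counted by $Z$ lowers $d$ by 1, and the total increase in $d$ is $LN$. Hence $U\le N+LN+Z\le2LN+Z$.

(b) Condition on the execution before slot $t$. Let $p_t$ be the counter's sending probability if it is used in slot $t$, and let $p_t=0$ otherwise. Let $e_t$ be the probability that slot $t$ is empty.

The probability that no packet other than $u$ sends is at least $e_t$. So, through this counter, $u$ succeeds with probability at least $p_te_t$ and collides with probability at most $p_t(1-e_t)$. Since $u$ succeeds at most once,
$$E\Big[\sum_tp_te_t\Big]\le1. \tag{3}$$
When the counter is used with $d=0$, we have $p_t=1/L$. Therefore $E[Z]\le L\,E[\sum_tp_te_t]\le L$.

(c) Let $\phi=2^{-d/L}/L$, and apply the update to $d$ also in the slot where $u$ succeeds. When the counter is used, an empty slot multiplies $\phi$ by at most $2^{1/L}\le1+1/L$, and a busy slot halves it. The conditional expected change in $\phi$ in slot $t$ is therefore at most
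$$\frac{p_te_t}L-\frac{p_t(1-e_t)}2.$$
Initially $\phi=1/L$, and $\phi$ is never negative. Summing over any finite prefix of the slots and applying (3) gives $E[\sum_tp_t(1-e_t)]\le4/L$. Letting the prefix grow proves the claim. ∎

For a packet $u$, let $U_u,N_u,Z_u$ be the quantities of Lemma 1 for its private counter. Let $U'_u,N'_u,Z'_u$ be those for its shared counter. Let $X_u$ be the number of times that $u$ sends.

**Lemma 2.** *Under Frame-Backoff and Rank-Backoff, $E[X_u]\le9$ for every $u$, the expected collision cost is at most $8\sum_ug(s_u)$, and all packets succeed with probability 1.*

*Proof.* By Lemma 1(c), packet $u$ takes part in at most $8/L_u$ collisions in expectation. This gives the first claim. Charging $s_u$ to $u$ for each of these collisions and applying (1) gives the second.

It follows that, almost surely, there are finitely many busy slots. By Lemma 1(a,b), every counter is then used finitely often. But a packet that stayed active forever after the last busy slot would use a counter infinitely often, because offsets eventually exceed $F$ and levels eventually cease to be hot. ∎

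Many packets may be waiting in the same slot. The next lemma avoids counting that slot many times.

**Lemma 3.** *Consider any set of packets under either algorithm. For each packet $u$ in the set, let $I_u$ be an interval containing all uses of its counters. There is a subset $\mathcal U$ whose intervals have the same union and cover no point more than twice. Moreover, for any nonnegative numbers $h_0,h_1,\dots$,*
$$\sum_{u\in\mathcal U}h_{j(u)}N_u\le2\sum_vh_{j(v)}X_v.$$

*Proof.* Take a minimal subset with the same union. Among any three intervals with a common point, one lies in the union of the other two. So no point is covered three times.

Each busy slot is therefore counted at most twice on the left. If it is counted by $N_u$, it is private to level $j(u)$, so it contains a transmission by a packet of that level. Charge the slot to that transmission. ∎

The set $\mathcal U$ is random. Below, we always pass to a sum over all packets before taking expectations.

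### A.2 Cost Analysis for Frame-Backoff

**Lemma 4.** *Under Frame-Backoff, the expected number of active slots is at most $10Fn+154\sum_ug(s_u)$.*

*Proof.* The initial listening periods occupy at most $Fn$ slots. At most $F\sum_vX_v$ slots have offset at most $F$. By Lemma 2, these two kinds of slot contribute at most $10Fn$ in expectation.

Let $I_u$ be the interval in which $u$ is active after its listening period, and take $\mathcal U$ from Lemma 3. In every remaining active slot, some $u\in\mathcal U$ uses its shared counter. So it suffices to bound $\sum_{u\in\mathcal U}U'_u$.

Fix $u$, and write $j=j(u)$ and $L=2^j$. Let $t_1<t_2$ be consecutive slots counted by $N'_u$. Let $t'$ be the last busy slot before $t_2$. Then $t'\ge t_1$, and $t_2-t'>F$. So the slots $t'+1,\dots,t'+F$ lie strictly between $t_1$ and $t_2$ and have offsets $1,\dots,F$. Packet $u$ uses its private counter in $\beta_j$ of them. Hence
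$$N'_u\le1+U_u/\beta_j.$$

Put $h_j=L^2/\beta_j$. Applying Lemma 1(a) to both counters gives
$$U'_u\ \le\ 2L+\frac{2L}{\beta_j}U_u+Z'_u\ \le\ 4h_jN_u+\Big(2L+\frac{2L}{\beta_j}Z_u+Z'_u\Big).$$
Since $\beta_j\le L$, we have $L\le h_j$. By Lemma 1(b), the term in parentheses has expectation at most $5h_j$. Lemmas 2 and 3 now give
$$E\Big[\sum_{u\in\mathcal U}U'_u\Big]\le(8\cdot9+5)\sum_uh_{j(u)}.$$

Finally, $h_0=1$, and $h_j\le R^22^j$ for $j\ge1$. Since $g\ge1$, (1) gives $h_{j(u)}\le2g(s_u)$ for every $u$. ∎

*Proof of Theorem 1(b).* We have $2^m\le2\sqrt{\mathcal C}/R$, so
$$F\le m+1+2^{m+1}/R^2=O\big(\log\mathcal C+\sqrt{\mathcal C}/R^3\big).$$
The claim follows from Lemmas 2 and 4. ∎

### A.3 Cost Analysis for Rank-Backoff

**Lemma 5.** *Under Rank-Backoff, the expected number of active slots is $O(R\Phi)$.*

*Proof.* We treat level 0 and the positive levels separately.

*(i) Level 0.* Apply Lemma 3 to the lifetimes of the level-0 packets, and use Lemma 1(a) with $L=1$. The number of odd slots in which such a packet is active is at most
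$$\sum_{u\in\mathcal U}(2N_u+Z_u)\le\sum_{v:\,j(v)=0}(4X_v+Z_v),$$
whose expectation is $O(n)$. A level-0 packet that is active in an even slot is also active in the next odd slot. So level 0 accounts for $O(n)=O(\Phi)$ active slots in expectation.

In the rest of the proof, sums range over packets of positive level.

*(ii) Crowded Rounds.* Call a round *crowded* if more than $R$ levels are hot in it. Let $Q$ be the number of crowded rounds. Every missed round is crowded.

Consider a busy band slot with a sender $v$, and let $j_0$ be the lowest level of that band. The slot makes each level $j$ of the band hot for $2^j$ rounds. It therefore creates at most $2^{j_0}(R-1)\le RL_v$ hot (level, round) pairs. Every hot pair arises in this way, and each crowded round contains more than $R$ of them. Thus
$$Q\le\sum_vL_vX_v. \tag{4}$$

*(iii) Positive Levels.* Let $I_u$ be the interval of rounds from the end of $u$'s listening period through the round of its success. Let $M_u$ be the number of rounds that $u$ misses. Then $|I_u|=U'_u+U_u+M_u$.

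After each slot counted by $N'_u$, the level of $u$ is hot for the next $L_u$ rounds. In those rounds, $u$ does not use its shared counter. Hence
$$L_u(N'_u-1)\le U_u+M_u.$$
By Lemma 1(a), $U'_u\le2L_u+2(U_u+M_u)+Z'_u$. Applying Lemma 1(a) to the private counter as well gives
$$|I_u|\le3M_u+6L_uN_u+(2L_u+3Z_u+Z'_u).$$

Take $\mathcal U$ from Lemma 3. No round is covered more than twice, so $\sum_{u\in\mathcal U}M_u\le2Q$. Using Lemma 3 and (4),
$$\Big|\bigcup_uI_u\Big|\le18\sum_vL_vX_v+\sum_v(2L_v+3Z_v+Z'_v).$$
By Lemmas 1(b) and 2, the expectation is at most $168\sum_vL_v$. The listening periods meet at most $\sum_v(L_v+1)$ further rounds.

Each round has at most $3R^2$ slots, and (1) gives $R^2L_v\le2R\sqrt{s_v}$. The expected number of slots is therefore $O(R\Phi)$. ∎

Lemmas 2 and 5 prove the upper bound in Theorem 2.

### A.4 The Static Setting

*Proof of Proposition 1(b).* Define levels with $R=1$, so that $\sqrt{s_u}\le L_u\le2\sqrt{s_u}$. The algorithm runs phases $j=0,1,2,\dots$. In phase $j$, every active packet of level at most $j$ *participates*, by using a fresh Counter($2^j$) in every slot. All of these counters have the same value $d$, which every active packet can track. The phase ends once it has contained $4\cdot2^j$ empty slots that began with $d=0$.

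Condition on the start of phase $j$, and let $n_j$ be the number of participants. By Lemma 1(c), the phase has at most $5n_j$ busy slots in expectation. By the counting in Lemma 1(a), its length is at most $2^{j+1}$ times its number of busy slots, plus $2^{j+2}$.

A participant that outlasts the phase has $Z=4\cdot2^j$. By Lemma 1(b) and Markov's inequality, this has probability at most $1/4$. Therefore
$$\sum_j2^jE[n_j]\le\sum_uL_u\sum_{i\ge0}2^i4^{-i}\le4\Phi.$$

Let $j^*$ be the phase in which the last packet succeeds. Then $n_{j^*}\ge1$, so $\sum_{j\le j^*}2^{j+2}\le8\sum_j2^jn_j$. The expected makespan is thus at most $(10+8)\cdot4\Phi$. By Lemma 1(c), the expected collision cost is at most
$$\sum_us_u\sum_{j\ge j(u)}4/2^j\le8\Phi.\qquad∎$$

## B Lower Bounds

### B.1 Preliminaries

*Proof of Proposition 1(a).* Let two packets of size $s$ arrive in slot 1, and let $M\le2f(s)$ be the expected cost. Let $\sigma_1$ and $\sigma_2$ be the slots in which they would first send if they heard only empty slots. These variables are independent and identically distributed.

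The cost is at least $\min\{\sigma_1,\sigma_2\}$. Markov's inequality and a union bound give $\Pr(\sigma_1\le2M)\ge1/4$. By Cauchy–Schwarz, the packets collide with probability at least $(1/4)^2/(2M)$. Hence $M\ge s/(32M)$, and $f(s)\ge M/2\ge\sqrt s/12$. ∎

*Proof of Lemma 6.* The sets $S_1,S_2,\dots$ are disjoint, and the groups that surface in slot $t$ are exactly $\Pi\cap S_t$. We show by induction that, given $\mathcal H_t$, the part of $\Pi$ outside $S_1\cup\dots\cup S_{t-1}$ is a Poisson process with intensity $\nu$ on that region.

For $t=1$, this is the definition of $\Pi$. Suppose it holds for $t$. The set $S_t$ is determined by $\mathcal H_t$, and the restrictions of a Poisson process to disjoint sets are independent Poisson processes. This proves the lemma for slot $t$. It also shows that conditioning further on $\Pi\cap S_t$, which yields $\mathcal H_{t+1}$, leaves the distribution outside $S_1\cup\dots\cup S_t$ unchanged. ∎

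### B.2 The Clockless Setting

*Proof of Lemma 7.* Let $\pi_i$ be the probability that a unit packet hearing only empty slots first sends in its $i$-th slot. Because there is no clock, $\pi_i$ does not depend on the arrival slot. A lone unit packet has expected cost at most $a$, so Markov's inequality gives $\sum_{i\le2a}\pi_i\ge1/2$.

Let $t$ be exposed, and let $1\le i\le2a$. The slot $t-i+1$ lies in $[1,T]$, and a packet arriving there hears only empty slots before $t$. Therefore
$$\nu(S_t)\ge\lambda\sum_{i\le2a}\pi_i\ge\lambda/2.$$
By Lemma 6, some packet surfaces in slot $t$ with probability at least $1-e^{-\lambda/2}\ge\lambda/4$. ∎

*Proof of Lemma 8.* Consider a sheltered slot $t\ge2a$ that is not active. Some packet sent during the preceding $2a-1$ slots, and it has left by slot $t$. So one of those slots is a success.

Thus every sheltered slot is among the first $2a$ slots, is active, or is within $2a$ slots after a success. On the background alone, the expected number of active slots is at most $a\sqrt{b/a}$. The expected number of successes is at most $\sqrt{b/a}$. Since $a\le b$, the expected total is at most
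$$2a+\sqrt{ab}+2\sqrt{ab}\le5\sqrt{ab}.\qquad∎$$

### B.3 The Clocked Setting

*Proof of Lemma 9.* Call a group *late* if it does not surface while young. Write the expected number of late type-$j$ groups as $\ell_j\lambda_jT$, and put $\bar\ell=\frac1k\sum_j\ell_j$.

Let $V_t$ be the number of groups that are young in slot $t$, and let $Y_t\le V_t$ be the number of these that are late. If $Y_t\ge1$, then slot $t$ is active. Moreover,
$$\mathbf 1[Y_t\ge1]\ \ge\ Y_t-\binom{Y_t}2\ \ge\ Y_t-\binom{V_t}2.$$

The variable $V_t$ depends only on arrivals. It is Poisson with mean at most $\sum_j\lambda_j\tau_j=1/4$, and $\sum_tE[V_t]=T/4$. Hence
$$\sum_tE\binom{V_t}2=\sum_t\frac{E[V_t]^2}2\le\frac T{32}.$$
Also, $\sum_tE[Y_t]=\sum_j\tau_j\ell_j\lambda_jT=\bar\ell\,T/4$. Now (2) gives $T/16\ge\bar\ell\,T/4-T/32$, so $\bar\ell\le3/8$.

By Lemma 6, $E[\sum_tq_j(t)]$ is the expected number of type-$j$ groups that surface while young, which is $(1-\ell_j)\lambda_jT$. No group is young after slot $2T$. Since $w_j\lambda_j=1/(64k\rho)$,
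$$E\Big[\sum_{t=1}^{2T}W(t)\Big]=\frac{(1-\bar\ell)\,T}{64\rho}\ge\frac T{128\rho}.\qquad∎$$

*Proof of Lemma 10.* Fix $\mathcal H_t$, and write $q_j=q_j(t)$. Let $c_j$ be the $\nu$-measure of the young type-$j$ groups in $S_t$ both of whose members send in slot $t$.

There are at most $\tau_j$ arrival slots $r\in[1,T]$ for which a type-$j$ group is young in slot $t$. For each of them, let $x_r$ be the probability that one packet of size $w_j^2$, arriving in slot $r$ and given the recorded feedback, first sends in slot $t$. Under $\nu$, the two members of a group have independent random strings. Therefore $q_j\le2\lambda_j\sum_rx_r$ and $c_j=\lambda_j\sum_rx_r^2$. By Cauchy–Schwarz,
$$c_j\ge\frac{q_j^2}{4\lambda_j\tau_j}=kq_j^2. \tag{5}$$

By Lemma 6, the young groups that surface in slot $t$ form a Poisson process of total mass $q=\sum_jq_j\le\sum_j\lambda_j\tau_j=1/4$. Consider the following disjoint events.

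- Exactly one young group surfaces, it has type $j$, and both of its members send. This has probability $e^{-q}c_j$.
- Exactly two young groups surface, and they have types $i<j$. This has probability $e^{-q}q_iq_j$.

Each event produces a collision of cost at least $w_j^2$, whatever the other packets do. We have $e^{-q}\ge3/4$, and $w_j\ge2kw_i$ for $i<j$. Together with (5), this shows that the expected collision cost is at least
$$\frac34\Big(k\sum_j(w_jq_j)^2+2k\sum_{i<j}(w_iq_i)(w_jq_j)\Big)=\frac{3k}4\,W(t)^2.\qquad∎$$

### B.4 Robustness of Theorems 1 and 2

**Large Inputs and Additive Terms.** Suppose that an algorithm guarantees only $E[\text{cost}]\le A+\sum_uf(s_u)$, and only on inputs with at least $n_0$ packets. Here $A$ and $n_0$ may depend arbitrarily on $\mathcal C$.

Given any input, append $n_0$ unit packets that arrive in slot $G$. They do not affect earlier slots. Letting $G\to\infty$ and using monotone convergence, we get the guarantee for every input, with additive term $A'=A+n_0f(1)$.

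In the clocked setting, choose $T\ge32A'$. Then (2) still holds, and the proof is unchanged.

In the clockless setting, every input now has finite expected cost, so its execution ends almost surely. Take $r$ copies of an input, shifted by successive multiples of $G$. As $G\to\infty$, the total cost converges almost surely to the sum of the costs of $r$ separate executions. Fatou's lemma gives
$$r\,E[\text{cost}]\le A'+r\sum_uf(s_u).$$
Letting $r\to\infty$ shows that the algorithm pays $f$, so Theorem 1(a) applies.

**Richer Feedback.** The lower bounds use only two facts about feedback. An empty slot reveals nothing except that it is empty, and the feedback in a busy slot is determined by its senders. So they remain valid if busy slots reveal the number, sizes, and internal states of the senders to all active packets.

**Summed Collision Costs.** Lemma 2 charges every colliding packet its own size. Both theorems therefore also hold when a collision costs the sum of its senders' sizes.
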